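\documentclass[a4paper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\pp}{\mathfrak{p}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Mdim}{Mdim}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Multiplicative subgroups of finite VC dimension\\ and bounded NIP fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mask dimension of a predicate $P$ on an abelian group is the VC dimension of the relation $P(x+y)$. For every field, we determine which multiplicative subgroups of finite index have finite mask dimension. They all arise from finitely many valuations and orderings. Applying this to groups of powers, we prove Shelah's conjecture on NIP fields for bounded fields of any characteristic: an infinite NIP field with only finitely many separable extensions of each degree is separably closed, is real closed, or has a nontrivial henselian valuation. We also show that an NIP valued field is henselian if its underlying field is bounded.
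\end{abstract}

\section{Introduction}

Several familiar binary strings are multiplicative. The period doubling string records the parity of the exponent of $2$ in $n$. The paperfolding string records the odd part of $n$ modulo $4$. The Liouville string records the parity of the number of prime factors of $n$. Each of them is the trace on the positive integers of a subgroup of index two in $\mathbb{Q}^\times$. The first two can be read off from the $2$-adic expansion of $n$, while the third involves every prime.

H.~Johnson \cite{HJ} proposed measuring the complexity of a string, or of any subset $P$ of an abelian group, by its \textit{mask dimension} $\Mdim(P)$. This is the supremum of the $n$ for which there are elements $x_1,\ldots,x_n$ and $y_S$, for $S\subseteq\{1,\ldots,n\}$, such that
\[
x_i+y_S\in P \iff i\in S .
\]
In other words it is the VC dimension of $P(x+y)$. He observed that an additive subgroup has mask dimension at most one. Here we consider multiplicative subgroups of finite index in an arbitrary field. We show that the mask dimension of such a subgroup is finite exactly when the subgroup comes from finitely many valuations and orderings, in a sense made precise in Corollary \ref{Csub}. So the reason why the first two strings above are simple is, in every field, the only possible reason.

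The interest of this statement lies in model theory. A structure is NIP if every formula has finite VC dimension. A conjecture attributed to Shelah asserts that an infinite NIP field is separably closed, is real closed, or has a nontrivial henselian valuation \cite{AJ,HHJ}. Its companion, the henselianity conjecture, asserts that NIP valued fields are henselian. W.~Johnson proved both for finite dp-rank \cite{WJ6}. The basic difficulty is to extract a valuation from a combinatorial hypothesis.

A field is \textit{bounded} if it has finitely many separable extensions of each degree. Dupont, Hasson and Kuhlmann \cite{DHK} sought valuations on bounded NIP fields by means of the subgroups of $q$th powers, and obtained them under additional hypotheses. We prove both conjectures for all bounded fields, with no assumption on rank or characteristic.

The point of view of \cite{HJ} is to study the one relation $P(x+y)$ and to ignore the rest of the theory. That is useful here because finite mask dimension passes to subfields and to suitable residue fields, whether or not these are NIP. In characteristic zero, our proof of Shelah's conjecture for bounded fields uses NIP only for the formulas ``$x+y$ is a $q$th power'' in finite extensions.

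\subsection{The structure of this paper}

Section \ref{Sdefs} replaces subgroups by characters and collects the facts we need about VC dimension and valuations. Section \ref{Sexamples} describes the basic examples of characters of finite dimension.

Section \ref{Scont} contains the main argument. Theorem \ref{Tcont} shows that a character of finite dimension on an infinite field is continuous with respect to finitely many valuations and absolute values. In Section \ref{Sstruct} we sharpen this to a complete classification (Theorem \ref{Tclass}) and specialize it to strings.

Section \ref{Smt} proves the two conjectures for bounded fields (Theorems \ref{Tshelah} and \ref{Thens}). It ends with a discussion of related work and of the sources of our methods.

\section{From strings to characters}\label{Sdefs}

By a \textit{character} of a field $K$ we always mean a homomorphism $\chi:K^\times\to A$ into a finite abelian group, written multiplicatively. We put $\chi(0)=0$, where $0$ is a symbol outside $A$. The subgroups of finite index in $K^\times$ are the kernels of characters.

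\begin{definition}
The dimension $\dim\chi$ is the supremum of the $n$ for which there are $x_1,\ldots,x_n\in K$, elements $y_S\in K$ for $S\subseteq\{1,\ldots,n\}$, and elements $\alpha_i\neq\beta_i$ of $A$, such that $\chi(x_i+y_S)=\alpha_i$ when $i\in S$ and $\chi(x_i+y_S)=\beta_i$ when $i\notin S$.
\end{definition}

A nontrivial character has dimension at least one. Let $\pi_\chi(N)$ be the maximum, over $x_1,\ldots,x_N\in K$, of the number of patterns $\langle\chi(x_1+y),\ldots,\chi(x_N+y)\rangle$ obtained as $y$ varies in $K$.

\begin{lemma}\label{Lgrowth}
Let $H=\ker\chi$. Then $\dim\chi\leq |A|\Mdim(H)$, and if $\dim\chi\leq d$ then
\[
\pi_\chi(N)\leq N+(N|A|^2)^d .
\]
Consequently $\Mdim(H)$ is finite iff $\dim\chi$ is finite iff $\pi_\chi$ is polynomially bounded.
\end{lemma}
\begin{proof}
In a witness to $\dim\chi\geq n$, at least $n/|A|$ of the $\alpha_i$ have a common value $\chi(c)$. Keeping those indices and dividing everything by $c$ shows that $\Mdim(H)\geq n/|A|$.

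At most $N$ values of $y$ give a pattern containing $0$. The other patterns form a class of Natarajan dimension at most $d$, so there are at most $N^d|A|^{2d}$ of them by Natarajan's version of Sauer's lemma \cite[Lemma 29.4]{SB}. Finally, $\Mdim(H)\geq n$ implies $\pi_\chi(n)\geq 2^n$.
\end{proof}

In particular, finite dimension is preserved by products of characters and by composition with homomorphisms of finite groups.

A \textit{distribution} will mean a probability distribution of finite support. The next lemma is Dudley's packing argument \cite{Dud}.

\begin{lemma}\label{Lpack}
For all $d,r$ and $\delta>0$ there is an integer $M(d,r,\delta)$ with the following property. Suppose that $\dim\chi\leq d$, that $|A|\leq r$, and that $\mu$ is a distribution on $K$. If $y_1,\ldots,y_m\in K$ satisfy
\[
\Pr_{\xi\sim\mu}\,[\chi(\xi+y_i)\neq\chi(\xi+y_j)]\geq\delta\qquad(i\neq j),
\]
then $m\leq M(d,r,\delta)$.
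\end{lemma}
\begin{proof}
Assume $m\geq2$ and take $N=\lceil 2\delta^{-1}\log m\rceil$ independent samples from $\mu$. Since $\binom m2e^{-\delta N}<1$, with positive probability the $y_i$ give distinct patterns on the sample. Therefore $m\leq N+(Nr^2)^d$, and this bounds $m$.
\end{proof}

\subsection{Valuations and V-topologies}

We use \cite{EP} for standard valuation theory. For a valuation $v$ on $K$ we write $\OO_v$, $\mm_v$, $vK$ and $Kv$ for its ring, maximal ideal, value group and residue field. A \textit{V-topology} is a nondiscrete Hausdorff field topology in which every neighborhood $U$ of $0$ admits a neighborhood $U'$ of $0$ such that $xy\in U'$ implies $x\in U$ or $y\in U$. We need three facts.

\begin{enumerate}
\item[(V1)] The V-topologies are the topologies induced by nontrivial valuations and by archimedean absolute values \cite[Theorem B.1]{EP}. Two nontrivial valuations induce the same topology iff they have a common nontrivial coarsening.
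\item[(V2)] (Approximation.) If $\tau_1,\ldots,\tau_n$ are distinct V-topologies on $K$ and $U_j\in\tau_j$ are nonempty, then $U_1\cap\cdots\cap U_n\neq\emptyset$ \cite[Theorem 4.1]{PZ}.
\item[(V3)] If $B$ is a bounded neighborhood of $0$ in a V-topology, then the sets $cB$ with $c\neq0$ form a neighborhood base at $0$. That these sets form a base at $0$ for some V-topology is a first order property of $B$ \cite[Lemma 3.2]{HHJ}.
\end{enumerate}

Continuity of a character always refers to its restriction to $K^\times$, with $A$ discrete.

\begin{lemma}\label{Lsplit}
Suppose that $\chi$ is continuous in the topology generated by distinct V-topologies $\tau_1,\ldots,\tau_n$. Then $\chi=\chi_1\cdots\chi_n$, where $\chi_j:K^\times\to A$ is a $\tau_j$-continuous character, and $\sum_j\dim\chi_j\leq\dim\chi$.
\end{lemma}
\begin{proof}
By (V2) the diagonal is a dense subgroup of $\prod_j(K^\times,\tau_j)$. So $\chi$ extends to a continuous homomorphism on the product. Let $\chi_j$ be its restriction to the $j$th factor.

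For each $j$ take a witness $(x^j_i),(y^j_S)$ to $\dim\chi_j\geq e_j$. Choose $z_j$ with $1/z_j$ so close to $0$ in $\tau_j$ that $\chi_j(z_j+y^j_S)=\chi_j(z_j)$ for all $S$. By (V2) choose $x_{j,i}$ close to $x^j_i$ in $\tau_j$ and close to $z_l$ in $\tau_l$ for each $l\neq j$. For each tuple $S=(S_1,\ldots,S_n)$ choose $y_S$ close to $y^l_{S_l}$ in every $\tau_l$. If the approximations are good enough, then
\[
\chi(x_{j,i}+y_S)=\chi_j(x^j_i+y^j_{S_j})\prod_{l\neq j}\chi_l(z_l).
\]
This witnesses $\dim\chi\geq\sum_je_j$.
\end{proof}

\begin{lemma}\label{Lres}
If $\chi$ is trivial on $1+\mm_v$, then it induces a character $\bar\chi$ of $Kv$, and $\dim\bar\chi\leq\dim\chi$.
\end{lemma}
\begin{proof}
We have $(Kv)^\times=\OO_v^\times/(1+\mm_v)$. Lift a witness for $\bar\chi$ to $\OO_v$. All the sums $x_i+y_S$ are then units, so the lift is a witness for $\chi$.
\end{proof}

\section{Examples of finite dimension}\label{Sexamples}

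\begin{definition}
Let $\OO$ be a valuation ring of $K$, possibly $K$ itself. A ray group belonging to $\OO$ is a group of one of the following forms.
\begin{enumerate}
\item[(a)] $R=\OO^\times\cap(1+I)$, where $I$ is an ideal such that $\OO/I$ is finite. We allow $I=\OO$, which gives $R=\OO^\times$. The level is $|\OO/I|$.
\item[(b)] $R=\{x\in\OO^\times:\res(x)>0\}$, for an ordering of the residue field. The level is $1$.
\end{enumerate}
A character is basic (of level at most $C$) if it is trivial on some ray group (of level at most $C$).
\end{definition}

\textbf{Example}: The ray groups of $\mathbb{Q}$ are $\mathbb{Q}^\times$, $\mathbb{Q}_{>0}$, and the groups $\mathbb{Z}_{(p)}^\times\cap(1+p^k\mathbb{Z}_{(p)})$ for $k\geq0$. The period doubling and paperfolding strings come from basic characters with $p=2$, and with $k=0$ and $k=2$ respectively.

\textbf{Example}: Any homomorphism from a value group $vK$ to a finite group, composed with $v$, is a basic character.

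\begin{proposition}\label{Pbasic}
Every basic character has finite dimension.
\end{proposition}
\begin{proof}
Let $\chi$ be trivial on a ray group $R$ belonging to $\OO=\OO_v$. Fix a set $X$ of $N\geq1$ points. By Lemma \ref{Lgrowth} it is enough to bound polynomially the number of functions $x\mapsto\chi(y-x)$ on $X$ with $y\notin X$.

Suppose that $R$ has form (a). Call a coset of an $\OO$-submodule of $K$ a ball. The submodules are linearly ordered by inclusion, so two balls are nested or disjoint. Hence balls cut out at most $2N$ subsets of $X$.

Given $y$, choose $x_0\in X$ maximizing $v(y-x_0)$, and put $t=y-x_0$. Then $t/(y-x)\in\OO$ for every $x\in X$. If $t/(y-x)\in I\cap\mm_v$, then
\[
\frac{x_0-x}{y-x}=1-\frac{t}{y-x}\in R,
\]
and so $\chi(y-x)=\chi(x_0-x)$. Consider the remaining points of $X$.

If $I=\OO$, they are the points in the ball $y+t\OO$, and $\chi(y-x)=\chi(t)$ for all of them. If $I$ is proper, then $R=1+I$ has finite index in $\OO^\times$, and $v$ takes finitely many values on $\OO\setminus I$. So $\OO\setminus I$ is a finite union of cosets $sR$. The points with $t/(y-x)\in sR$ are those in the ball $y-ts^{-1}(1+I)$, and $\chi(y-x)$ is constant on them.

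In either case the function is determined by $x_0$, a bounded number of traces of balls, and a bounded number of elements of $A$. This is a polynomial bound.

Suppose that $R$ has form (b). By the Baer--Krull theorem \cite[Theorem 2.2.5]{EP}, there is an ordering of $K$ in which all elements of $R$ are positive. The character $\chi'(x)=\chi(\sgn x)$ satisfies $\pi_{\chi'}(N)\leq 2N+1$. The quotient $\chi/\chi'$ is trivial on $\OO^\times=\pm R$, and so it is covered by case (a).
\end{proof}

\section{Dimension and continuity}\label{Scont}

Throughout this section $K$ is an infinite field and $\chi$ is a nontrivial character of finite dimension $d$. Thus $d\geq1$. We have no topology to start from, so we first need a way to say that an element is small.

\subsection{Absorbing a shift}

For a distribution $\mu$ and an element $y$, define
\[
\|y\|_\mu=\max_{w}\ \Pr_{\xi\sim\mu}\,[\chi(w+\xi+y)\neq\chi(w+\xi)],
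\]
where $w$ ranges over the field. This is small if shifting by $y$ is rarely noticed in the presence of the noise $\mu$, wherever that noise is centered.

\textbf{Example}: Let $\chi$ be the sign on $\mathbb{R}$. For $y\neq0$, $\|y\|_\mu$ is the largest mass that $\mu$ gives to a closed interval of length $|y|$.

Write $c\mu$ for the law of $c\xi$, and $\mu*\nu$ for the law of a sum of independent samples. The following hold.
\begin{enumerate}
\item[(N1)] $\|-y\|_\mu=\|y\|_\mu$ and $\|y+y'\|_\mu\leq\|y\|_\mu+\|y'\|_\mu$.
\item[(N2)] $\|cy\|_{c\mu}=\|y\|_\mu$ for $c\neq0$.
\item[(N3)] $\|y\|_{\mu*\nu}\leq\|y\|_\mu$, and translating $\mu$ does not change $\|y\|_\mu$.
\item[(N4)] $\|y\|_\mu\leq\|y\|_\nu+2\max_{z\in\supp\nu}\|z\|_\mu$.
\end{enumerate}
Here (N1) and (N3) are immediate, and (N2) is the multiplicativity of $\chi$. For (N4), take independent $\xi\sim\mu$ and $z\sim\nu$, and compare the values of $\chi$ along the path
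\[
w+\xi+y,\qquad w+\xi+y+z,\qquad w+\xi+z,\qquad w+\xi .
\]

For finite $T\subseteq K$, say that $\mu$ is \textit{$(T,\eta)$-invariant} if $|\mu(B+t)-\mu(B)|\leq\eta$ for all $B\subseteq K$ and $t\in T$. Such distributions exist for every $\eta>0$. Take the law of $\sum_{t\in T}n_tt$, where the $n_t$ are independent and uniform on a long interval of integers.

\begin{lemma}\label{Lone}
For every $\delta>0$ there is a distribution $\lambda$ on $K$ with $\|1\|_\lambda\leq\delta$.
\end{lemma}
\begin{proof}
Let $\eta=\delta/6$ and $M=M(d,|A|,\eta)$. Choose a finite $T\subseteq K$ with $|T|>M^M$, and a $(T,\eta)$-invariant distribution $\mu$. Consider the pseudometric
\[
\rho(y,y')=\Pr_{\xi\sim\mu}\,[\chi(\xi+y)\neq\chi(\xi+y')].
\]
Translating both arguments by an element of $T$ changes $\rho$ by at most $\eta$. By Lemma \ref{Lpack} there is a set $Y$ of at most $M$ points such that every element of $K$ is within $\eta$ of $Y$.

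For each $t\in T$ choose $f_t:Y\to Y$ with $\rho(y+t,f_t(y))\leq\eta$ for all $y\in Y$. There are $t\neq t'$ with $f_t=f_{t'}$. Given $w\in K$, choose $y\in Y$ with $\rho(w,y)\leq\eta$. Then
\[
\rho(w+t,w+t')\leq\rho(w+t,y+t)+\rho(y+t,y+t')+\rho(y+t',w+t')\leq6\eta .
\]
Thus $\|t-t'\|_\mu\leq\delta$. By (N2) we may take $\lambda=(t-t')^{-1}\mu$.
\end{proof}

For a finite tuple $x=(x_j)$, let $\lambda\cdot x$ be the law of $\sum_j\xi_jx_j$, where the $\xi_j$ are independent samples from $\lambda$. By (N2) and (N3), $\|x_j\|_{\lambda\cdot x}\leq\|1\|_\lambda$ for each $j$. The next lemma is a probabilistic form of the Baldwin--Saxl argument \cite{BS}. It says that in any tuple, all but $d$ entries are absorbed by the others.

\begin{lemma}\label{LBS}
Let $\delta>0$ and suppose that $\|1\|_\lambda\leq\delta/(d2^{d+1})$. Given $x_0,\ldots,x_m\in K$, put $\mu_i=\lambda\cdot(x_j)_{j\neq i}$. Then $\|x_i\|_{\mu_i}>\delta$ for at most $d$ indices $i$.
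\end{lemma}
\begin{proof}
Suppose that $J$ is a set of $d+1$ such indices. For $S\subseteq J$ put $y_S=\sum_{j\in S}x_j$. Fix $i\in J$. Each of the $2^d$ sets $S\subseteq J\setminus\{i\}$ satisfies $\|y_S\|_{\mu_i}\leq\delta/2^{d+1}$, by (N1).

Choose $w$ such that $\chi(w+\xi+x_i)\neq\chi(w+\xi)$ with probability greater than $\delta$ for $\xi\sim\mu_i$. A union bound over $2^{d+1}$ events gives a point $z_i=w+\xi$ such that $\chi(z_i+x_i)\neq\chi(z_i)$ and, for all $S\subseteq J\setminus\{i\}$,
\[
\chi(z_i+y_S)=\chi(z_i),\qquad\chi(z_i+x_i+y_S)=\chi(z_i+x_i).
\]
The $x_j$ with $j\in J$ are nonzero, and $J\setminus\{i\}$ is nonempty. So each of these two values is taken at more than one point, and neither is $0$.

Now for arbitrary $S\subseteq J$, the value $\chi(z_i+y_S)$ is $\chi(z_i+x_i)$ if $i\in S$ and $\chi(z_i)$ otherwise. This gives $\dim\chi\geq d+1$, a contradiction.
\end{proof}

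Lemma \ref{Lone} already implies that any finite set is absorbed by some distribution. What matters below is that the size of the distribution need not depend on the set.

\begin{lemma}\label{Luniform}
For every $\delta>0$ there is a distribution $\lambda$ on $K$ with the following property. For every finite $Y\subseteq K$ there is $x\in K^{4d}$ such that $\|y\|_{\lambda\cdot x}\leq\delta$ for all $y\in Y$.
\end{lemma}
\begin{proof}
By Lemma \ref{Lone}, choose $\lambda$ satisfying the hypothesis of Lemma \ref{LBS} for $\delta/2$. Let $\nu$ be $(Y,1/4)$-invariant, and sample $x_0,\ldots,x_{4d}$ independently from $\nu$. By Lemma \ref{LBS} and symmetry, $\|x_0\|_{\mu_0}>\delta/2$ with probability at most $d/(4d+1)$. So we can fix $x=(x_1,\ldots,x_{4d})$ for which
\[
B=\{z\in K:\|z\|_{\lambda\cdot x}\leq\delta/2\}
\]
has $\nu(B)\geq3/4$. If $y\in Y$ then $\nu(B+y)\geq1/2$, and hence $y\in B-B$. Now apply (N1).
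\end{proof}

Regard $(K,\chi)$ as a field with a predicate for each fiber of $\chi$. For fixed $\lambda$ and $\delta$, the condition $\|y\|_{\lambda\cdot x}\leq\delta$ is first order in $x$ and $y$, with parameters in $\supp\lambda$. Indeed it says that for every $w$, the set of outcomes for which $\chi$ changes belongs to a certain finite list. Put
\[
\delta_0=\frac1{3d+3}.
\]
By Lemma \ref{Luniform} and compactness, there are an elementary extension $(L,\chi)$ of $(K,\chi)$ and a distribution $\sigma$ on $L$ such that
\begin{equation}\label{Esigma}
\|a\|_\sigma\leq\delta_0\qquad\text{for all }a\in K .
\end{equation}
We fix $L$ and $\sigma$, and from now on compute $\|\cdot\|$ in $L$. By elementarity this does not change $\|y\|_\mu$ when $y$ and $\mu$ come from $K$. The character still has dimension $d$, so Lemma \ref{LBS} holds in $L$.

\subsection{Finding valuations}

For a finite dimensional $K$-subspace $W$ of $L$, define
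\[
\cl(W)=\{y\in L:\inf_\mu\|y\|_\mu=0\},
\]
where $\mu$ ranges over the distributions supported in $W$. By (N3), a single distribution on $W$ can make any finitely many elements of $\cl(W)$ as small as we like.

\begin{lemma}\label{Lcl}
Let $V$ and $W$ be finite dimensional $K$-subspaces of $L$.
\begin{enumerate}
\item $\cl(W)$ is a $K$-subspace containing $W$.
\item $\cl(cW)=c\cl(W)$ for $c\in L^\times$.
\item If $V\subseteq\cl(W)$ then $\cl(V)\subseteq\cl(W)$.
\item Among any $d+1$ elements of $L$, one lies in $\cl$ of the span of the others.
\end{enumerate}
\end{lemma}
\begin{proof}
That $\cl(W)$ is a $K$-subspace follows from (N1), (N2) and (N3). It contains $W$ by Lemma \ref{Lone}, since $\|w\|_{w\lambda}=\|1\|_\lambda$ for $w\neq0$. Statement (2) follows from (N2), and (3) from (N4). For (4), apply Lemma \ref{LBS} with $m=d$, with $\delta$ tending to $0$, and with $\lambda$ supported in $K$. Some index is absorbed for arbitrarily small $\delta$.
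\end{proof}

By (3) and (4), every nonzero $W$ contains a nonzero subspace of dimension at most $d$ with the same closure. For $W\neq0$ let
\[
\OO_W=\{c\in L:c\cl(W)\subseteq\cl(W)\}.
\]
This is a $K$-subalgebra of $L$. By (2) and (3), $c\in\OO_W$ iff $cW\subseteq\cl(W)$.

Let $WV$ be the span of the products of elements of $W$ and $V$. If $c\in\OO_W$ and $0\neq z\in V$, then $cWz\subseteq\cl(Wz)\subseteq\cl(WV)$. Hence $\OO_W\subseteq\OO_{WV}$. The union
\[
\OO=\bigcup_{W\neq0}\OO_W
\]
is therefore directed, and $\OO$ is a $K$-subalgebra of $L$.

\begin{lemma}\label{Lmulti}
The ring $\OO$ is an intersection of at most $d$ valuation rings of $L$.
\end{lemma}
\begin{proof}
Fix distinct $a_0,\ldots,a_d\in K$. Let $x\in L\setminus K$ and put $y_i=1/(x-a_i)$. We claim that some $y_i$ lies in $\OO$. By Lemma \ref{Lcl}(4) we may assume that $y_0\in\cl(W)$, where $W$ is the span of $y_1,\ldots,y_d$. For $i\geq1$,
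\[
y_0y_i=\frac{y_0-y_i}{a_0-a_i}\in\cl(W).
\]
So $y_0\in\OO_W$, proving the claim.

The rest is a known criterion (compare \cite[Lemma 5.24]{WJ3}). Let $\pp$ be a maximal ideal of $\OO$, and let $x$ and $y_i\in\OO$ be as in the claim. Then $x=(1+a_iy_i)/y_i$, and the numerator and denominator cannot both lie in $\pp$. So $x$ or $1/x$ lies in the localization $\OO_\pp$, which is therefore a valuation ring of $L$.

Suppose that $\pp_0,\ldots,\pp_d$ are distinct maximal ideals. The Chinese remainder theorem gives $x\in\OO$ with $x\equiv a_i\pmod{\pp_i}$ for all $i$. Then $x\notin K$ and no $x-a_i$ is invertible in $\OO$, contrary to the claim. Thus there are at most $d$ maximal ideals, and $\OO$ is the intersection of its localizations at them.
\end{proof}

So far nothing prevents $\OO$ from being all of $L$. The next lemma excludes this, and also ties $\OO$ to the values of $\chi$.

\begin{lemma}\label{Lkey}
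Suppose that $u\in\OO^\times$ and that $(u-1)s\in\OO$ for every $s\in\supp\sigma$. Then $\chi(u)=1$.
\end{lemma}
\begin{proof}
Put $e=u-1$, and assume $e\neq0$. Choose $W\neq0$ such that $\OO_W$ contains $u^{-1}$ and all $es$ with $s\in\supp\sigma$. We may assume that $W$ has a basis $w_1,\ldots,w_k$ with $k\leq d$.

The finitely many elements $esw_i$ lie in $\cl(W)$. Choose a distribution $\mu$ on $W$ with $\|esw_i\|_\mu\leq\delta_0$ for all $s$ and $i$. By (N4), (N2) and \eqref{Esigma}, every $a\in K$ satisfies
\[
\|eaw_i\|_\mu\leq\|eaw_i\|_{ew_i\sigma}+2\delta_0\leq3\delta_0 .
\]
It follows from (N1) that
\begin{equation}\label{Eall}
\|e\zeta\|_\mu\leq3d\delta_0\qquad\text{for all }\zeta\in W .
\end{equation}

If $\theta\in\supp\mu$, then $\theta$ and $\theta/u$ lie in $\cl(W)$. Choose a distribution $\nu$ on $W$ with $\|\theta\|_\nu\leq\delta_0$ and $\|\theta/u\|_\nu\leq\delta_0$ for all such $\theta$. Since $W$ is infinite, we may translate $\nu$ within $W$ so that $0\notin\supp\nu$.

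Take independent $\zeta\sim\nu$ and $\theta\sim\mu$, and consider the three equations
\[
\chi(\zeta)=\chi(\zeta+\theta),\qquad
\chi(\zeta+\theta)=\chi(u\zeta+\theta),\qquad
\chi(u\zeta+\theta)=\chi(u\zeta).
\]
Conditioning on $\theta$ shows that the first fails with probability at most $\delta_0$. The same holds for the third, which is equivalent to $\chi(\zeta+\theta/u)=\chi(\zeta)$. Conditioning on $\zeta$ and using \eqref{Eall} shows that the second fails with probability at most $3d\delta_0$. As $(3d+2)\delta_0<1$, all three hold for some $\zeta$ and $\theta$. Then $\chi(\zeta)=\chi(u)\chi(\zeta)$ with $\zeta\neq0$, so $\chi(u)=1$.
\end{proof}

\subsection{Returning to the original field}

The valuations just constructed are trivial on $K$. We bring their topologies down to $K$ by showing that the relevant ones are definable.

\begin{theorem}\label{Tcont}
Let $K$ be an infinite field and $\chi$ a nontrivial character of finite dimension. Then $\chi$ is continuous in the topology generated by finitely many V-topologies on $K$. These can be chosen to be definable with parameters in $(K,+,\cdot,\ker\chi)$.
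\end{theorem}
\begin{proof}
Since $\chi$ is nontrivial, Lemma \ref{Lkey} shows that $\OO\neq L$. By Lemma \ref{Lmulti}, $\OO$ is an intersection of finitely many proper valuation rings. The elements $u$ in Lemma \ref{Lkey} form a neighborhood of $1$ in the topology that these generate. Apply Lemma \ref{Lsplit} and discard trivial factors. We get $\chi=\chi_1\cdots\chi_n$ on $L$, where $n\geq1$, each $\chi_j$ is nontrivial and continuous for a valuation $v_j$, and the $v_j$ induce distinct topologies. Choose $\gamma_j\geq0$ such that $\chi_j(1+z)=1$ whenever $v_j(z)>\gamma_j$.

We define a bounded neighborhood of $0$ for $v_1$. Take distinct $a_1,\ldots,a_{2n-1}$ in $L^\times$. For $j\geq2$ choose $\beta_j$ with $\beta_j\geq v_j(a_l-a_{l'})$ for all $l\neq l'$. By (V2) there are $a'_l\in L^\times$ such that
\[
\chi_1(a'_l)\neq\chi_1(a_l),\qquad v_j(a'_l-a_l)>\beta_j+\gamma_j\quad(j\geq2).
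\]
Let
\[
B_1=\{y\in L:\chi(y+a_l)\neq\chi(y+a'_l)\text{ for at least $n$ indices }l\}.
\]

Given $y$ and $j\geq2$, at most one $l$ satisfies $v_j(y+a_l)>\beta_j$. So, apart from at most $n-1$ indices $l$, we have $\chi_j(y+a_l)=\chi_j(y+a'_l)$ for all $j\geq2$. If $v_1(y)$ is large enough, then for every $l$
\[
\chi_1(y+a_l)=\chi_1(a_l)\neq\chi_1(a'_l)=\chi_1(y+a'_l),
\]
and hence $y\in B_1$. If $v_1(y)$ is negative enough, then $\chi_1(y+a_l)=\chi_1(y)=\chi_1(y+a'_l)$ for every $l$, and hence $y\notin B_1$. So $B_1$ is a bounded neighborhood of $0$ for $v_1$. Define $B_2,\ldots,B_n$ in the same way.

The following statement is now true in $(L,\chi)$: there are parameters for the $B_j$, and nonzero $c_1,\ldots,c_n$, such that the dilates of each $B_j$ form a base at $0$ for a V-topology, and $\chi=1$ on $1+\bigcap_jc_jB_j$. It is first order by (V3), so it is true in $(K,\chi)$. Finally, the nonempty fibers of $\chi$ in $K^\times$ are cosets of $\ker\chi$, and so they are definable from it.
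\end{proof}

\section{The structure of characters of finite dimension}\label{Sstruct}

Continuity does not imply finite dimension. For instance, any character of a field $k$ gives a continuous character of $k((t))$ through the leading coefficient. To obtain a classification we apply Theorem \ref{Tcont} again in the residue field. We first treat the two situations in which this process stops with a finite ring.

\begin{lemma}\label{Lstop}
Suppose that $\dim\chi\leq d$ and $|A|\leq r$. Put $M=M(d,r,1/2)$ and $C=(2M)^5$. Then $\chi$ is basic of level at most $C$ in each of the following cases.
\begin{enumerate}
\item $K$ is finite.
\item $\chi$ is continuous for a nontrivial real valued valuation $v$, and is nontrivial on $1+\mm_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We may assume that $\chi$ is nontrivial. If $y\neq y'$, the equation $\chi(\xi+y)=\chi(\xi+y')$ requires $(\xi+y)/(\xi+y')\in\ker\chi$. So it has at most $|\ker\chi|\leq|K|/2$ solutions $\xi$. Lemma \ref{Lpack}, applied to the uniform distribution, gives $|K|\leq M$. Take $\OO=K$ and $I=0$.

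(2) Let
\[
c=\sup\{v(y):y\in\mm_v,\ \chi(1+y)\neq1\},\qquad J=\{y:v(y)>c/2\}.
\]
Then $0<c<\infty$. For $y,y'\in J$ we have $(1+y)(1+y')=(1+y+y')(1+z)$ with $v(z)>c$. Thus $\psi(y)=\chi(1+y)$ is a nontrivial homomorphism on the additive group $J$, and
\[
I=\{b\in\OO_v:\psi(bJ)=1\}
\]
is a proper ideal.

Let $b_1,\ldots,b_m$ be units that are distinct modulo $I$. The homomorphisms $y\mapsto\psi(b_iy)$ on $J$ are distinct. Let $\mu$ be uniform on a set of representatives for the cosets of their common kernel. For $y\in J$,
\[
\chi(y+b_i^{-1})=\chi(b_i)^{-1}\psi(b_iy).
\]
The set where two of these functions agree is empty or is a coset of a proper subgroup, so it has measure at most $1/2$. By Lemma \ref{Lpack}, $m\leq M$. The local ring $\OO_v/I$ therefore has at most $M$ units. Adding $1$ to a nonunit gives a unit, so $|\OO_v/I|\leq2M$.

We claim that $v(b)\geq c/4$ for all $b\in I$. Otherwise $0<v(b)<c/4$, and some power $y$ of $b$ has $c/2<v(y)\leq c/2+v(b)$. Then $\psi(by\OO_v)=1$ although $v(by)<c$. This contradicts the definition of $c$.

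Since $\OO_v/I$ is finite, the claim shows that $vK\cap[0,c/4)$ is finite. So $v$ is discrete, and $|\OO_v/I^5|=|\OO_v/I|^5\leq C$. The claim also shows that $\chi$ is trivial on $1+I^5$.
\end{proof}

\begin{theorem}\label{Tclass}
Let $K$ be any field and $A$ a finite abelian group. A character $\chi:K^\times\to A$ has finite dimension iff it is a product of finitely many basic characters $K^\times\to A$. In that case at most $\dim\chi$ factors are needed, and their levels can be bounded in terms of $\dim\chi$ and $|A|$.
\end{theorem}
\begin{proof}
One direction follows from Proposition \ref{Pbasic} and Lemma \ref{Lgrowth}. For the other, fix $d$ and $r$, and let $C$ be as in Lemma \ref{Lstop}. Call a field \textit{good} if each of its characters $\chi$ with $\dim\chi\leq d$ and $|A|\leq r$ is a product of at most $\dim\chi$ basic characters of level at most $C$. We must show that all fields are good. Finite fields are good by Lemma \ref{Lstop}.

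Let $\kappa(K)$ be the transcendence degree of $K$ over its prime field, increased by one in characteristic zero. If $\kappa(K)$ is finite, then Abhyankar's inequality \cite[Section 3.4]{EP} shows that every nontrivial valuation $v$ on $K$ has finite rank and satisfies $\kappa(Kv)<\kappa(K)$.

We first treat infinite fields with $\kappa(K)$ finite, by induction on $\kappa(K)$. By Theorem \ref{Tcont} and Lemma \ref{Lsplit}, we may assume that $\chi$ is nontrivial and continuous for a single V-topology. By (V1) and finiteness of rank, the topology comes from an archimedean absolute value or from a real valued valuation $v$.

Case 1: The topology is archimedean. Then $K$ is dense in $\mathbb{R}$ or $\mathbb{C}$. The continuous extension of $\chi$ to $\mathbb{R}^\times$ or $\mathbb{C}^\times$ is trivial on the identity component. So the completion is $\mathbb{R}$ and $\chi$ is trivial on the positive elements. Thus $\chi$ is basic of level $1$.

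Case 2: $\chi$ is nontrivial on $1+\mm_v$. This is Lemma \ref{Lstop}(2).

Case 3: $\chi$ is trivial on $1+\mm_v$. If the induced character $\bar\chi$ of $Kv$ is trivial, then $\chi$ is trivial on the ray group $\OO_v^\times$. Otherwise Lemma \ref{Lres} and the inductive hypothesis give $\bar\chi=\bar\chi_1\cdots\bar\chi_e$ with $1\leq e\leq\dim\chi$. Here $\bar\chi_i$ is trivial on a ray group $\bar R_i$ of level at most $C$, belonging to a valuation ring $\bar\OO_i$ of $Kv$.

The quotient $K^\times/\OO_v^\times$ is torsion free, so $\OO_v^\times$ is a pure subgroup. Finite abelian groups are pure injective, so every homomorphism $\OO_v^\times\to A$ extends to $K^\times$. For $i\geq2$ let $\chi_i$ extend $\bar\chi_i\circ\res$, and put $\chi_1=\chi/(\chi_2\cdots\chi_e)$. Then every $\chi_i$ is trivial on $\res^{-1}(\bar R_i)$. This is a ray group of the same level as $\bar R_i$, belonging to the valuation ring $\res^{-1}(\bar\OO_i)$. The induction is complete.

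Now let $K$ be arbitrary, and put $e=\dim\chi$. Each finitely generated subfield $F$ is good, and restriction does not increase dimension. Allowing trivial factors, write $\chi|_F=\chi_{F,1}\cdots\chi_{F,e}$ with each factor basic of level at most $C$. Take an ultrafilter on the set of these subfields that contains $\{F:a\in F\}$ for every $a\in K$. Then $K$ embeds in the ultraproduct of the $F$.

Since $A$ is finite, the ultraproduct of the $\chi_{F,i}$ is a character with values in $A$. Ray groups of level at most $C$ are preserved by ultraproducts and by intersection with a subfield. Restricting to $K$ therefore gives $e$ basic characters of level at most $C$ whose product is $\chi$.
\end{proof}

\begin{corollary}\label{Csub}
Let $K$ be a field and $H\leq K^\times$ a subgroup of finite index. Then $H$ has finite mask dimension iff $H\supseteq H_1\cap\cdots\cap H_n$ for some subgroups $H_i$ of finite index in $K^\times$, each containing a ray group.
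\end{corollary}
\begin{proof}
From left to right, apply Theorem \ref{Tclass} to $K^\times\to K^\times/H$ and take the kernels of the factors. Conversely, the class of an element modulo $H$ is determined by its classes modulo the $H_i$. So Proposition \ref{Pbasic} and Lemma \ref{Lgrowth} give a polynomial bound on the number of patterns.
\end{proof}

The assumption of finite index cannot be removed. The subgroup $2^{\mathbb{Z}}$ of $\mathbb{Q}^\times$ is a Sidon set, and so has mask dimension at most two by the argument for powers of two in \cite{HJ}. It contains no finite intersection of ray groups.

We can now return to the strings of the introduction. The VC dimension of a string, as defined in \cite{HJ}, differs from its mask dimension by at most one.

\begin{corollary}\label{Cstring}
Let $f$ be a completely multiplicative function from the positive integers to $\{\pm1\}$. The string with a $1$ exactly at the indices $n$ with $f(n)=-1$ has finite VC dimension iff $f$ agrees with a Dirichlet character at all but finitely many primes.
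\end{corollary}
\begin{proof}
Define a character of $\mathbb{Q}$ by $\chi(a/b)=f(|a|)f(|b|)$. If $\dim\chi$ is finite, then the string has finite dimension by Lemma \ref{Lgrowth}.

Conversely, suppose that the string has finite dimension. Given $x_1<\cdots<x_N$ and finitely many values of $y$, multiply by a square to make them all integers. There are at most $2N+1$ possibilities for the signs of the $x_i+y$. Once the signs are fixed, the pattern of $\chi$ is determined by two patterns of the string, one for the positive sums and one for the negative sums. By Sauer's lemma, $\pi_\chi$ is polynomially bounded.

By Theorem \ref{Tclass}, it remains to decide when $\chi$ is a product of basic characters. The list of ray groups of $\mathbb{Q}$ shows that such a product agrees with a Dirichlet character on the positive integers prime to some modulus.

Suppose in turn that $f$ agrees with a Dirichlet character modulo $m$ at almost all primes. Enlarge $m$ to include the exceptions, and factor the Dirichlet character into components $\psi_p$ for $p\mid m$. These take values in $\{\pm1\}$. Define basic characters by $\chi_p(p^ju)=\epsilon_p^j\psi_p(u)$ for $u\in\mathbb{Z}_{(p)}^\times$. The signs $\epsilon_p$ can be chosen so that $\prod_p\chi_p$ agrees with $f$ at the primes dividing $m$. Then $\chi/\prod_p\chi_p$ is trivial on $\mathbb{Q}_{>0}$, so it is basic as well.
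\end{proof}

\section{Model theory and henselian fields}\label{Smt}

We now apply the classification to the group $F^{\times q}$ of nonzero $q$th powers. This produces valuations. We then show, by comparing different finite extensions, that one of them is henselian.

\subsection{Groups of powers}

Fix a prime $q$.

\begin{definition}
A field $F$ has property $(P_q)$ if, for every finite extension $E$ of $F$, the group $E^{\times q}$ has finite index in $E^\times$ and finite mask dimension in $E$.
\end{definition}

\begin{definition}
A nontrivial valuation $v$ on $F$ is essential if $vF$ is not $q$-divisible, or if $Fv$ is finite of characteristic different from $q$.
\end{definition}

If $\Gamma$ has finite index in a torsion free abelian group $\Gamma'$, then $[q\Gamma':q\Gamma]=[\Gamma':\Gamma]$, and so $[\Gamma:q\Gamma]=[\Gamma':q\Gamma']$. It follows that a valuation on a finite extension of $F$ is essential iff its restriction to $F$ is essential.

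\begin{lemma}\label{LPres}
If $F$ has $(P_q)$, then so does the residue field of any valuation on $F$.
\end{lemma}
\begin{proof}
Let $k$ be a finite extension of the residue field. By lifting minimal polynomials one at a time, we obtain a finite extension $E/F$ and a valuation $w$ on $E$ with $Ew\cong k$. The character
\[
E^\times\to E^\times/\bigl(E^{\times q}(1+\mm_w)\bigr)
\]
factors through $E^\times/E^{\times q}$, so it has finite dimension. By Lemma \ref{Lres} it induces a character of $k$ of finite dimension. Since $wE$ is torsion free, a unit that is a $q$th power is the $q$th power of a unit. Hence the kernel of the induced character is $k^{\times q}$.
\end{proof}

The classification enters through the following local-global principle.

\begin{lemma}\label{Lhasse}
Let $F$ be an infinite field with $(P_q)$ that contains $\sqrt{-1}$. If $a\in F^\times$ lies in the closure of $F^{\times q}$ for every essential valuation, then $a\in F^{\times q}$.
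\end{lemma}
\begin{proof}
Suppose that $a\notin F^{\times q}$. Apply Theorem \ref{Tclass} to $F^\times\to F^\times/F^{\times q}$, and take a basic factor $\chi$ with $\chi(a)\neq1$. It is trivial on $F^{\times q}$, because the target has exponent $q$.

No residue field of $F$ has an ordering, so $\chi$ is trivial on a ray group $R=\OO_v^\times\cap(1+I)$ of form (a). Since $F$ is infinite, $I\neq0$. Since $R\neq F^\times$, the valuation $v$ is then nontrivial. So $\ker\chi$ is open and closed in $F^\times$ for $v$, and $a$ is not in the closure of $F^{\times q}$.

It remains to check that $v$ is essential. Suppose that $vF$ is $q$-divisible. Then $F^\times=F^{\times q}\OO_v^\times$, so $q$ divides $[\OO_v^\times:R]$ and $I$ is proper. As $vF$ has no least positive element and $\OO_v/I$ is finite, we must have $I=\mm_v$. Thus $Fv$ is finite and $q$ divides $|Fv|-1$.
\end{proof}

\begin{lemma}\label{Lunique}
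Suppose that $F$ has $(P_q)$, that $\sqrt{-1}\in F$, and that $X^q-1$ splits in $F$. Then all essential valuations on $F$ induce the same topology.
\end{lemma}
\begin{proof}
Assume that an essential valuation exists, so that $F$ is infinite. If $F$ had characteristic $q$, the value group could not be $q$-divisible, and $F$ would be imperfect. Then $F^\times/F^{\times q}$ would contain a projective line over the infinite field $F^q$, contrary to $(P_q)$. So the characteristic is not $q$, and $F$ contains a primitive $q$th root of unity.

For essential $v$, let $G_v$ be the closure of $F^{\times q}$ in $F^\times$. It is a closed subgroup of finite index, and hence is open. It is contained in the open subgroup $F^{\times q}(1+\mm_v)$. That subgroup is proper, because either $vF$ is not $q$-divisible or $Fv$ is a finite field containing a primitive $q$th root of unity.

For essential valuations $v_1,\ldots,v_n$ with distinct topologies, (V2) shows that $F^\times/F^{\times q}$ maps onto $\prod_jF^\times/G_{v_j}$. This bounds $n$. So we may let $v_1,\ldots,v_n$ represent all the topologies of essential valuations. Write $G_j=G_{v_j}$, and suppose that $n\geq2$. By (V2) choose
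\[
a\in(G_2\cap\cdots\cap G_n)\setminus G_1,\qquad b\in G_1\setminus G_2,
\]
and let $E=F(\sqrt[q]{ab})$.

The element $a$ is not a $q$th power in $E$. Otherwise Kummer theory would give $a\in(ab)^iF^{\times q}$ for some $i$. Reducing modulo $G_1$ gives $i\equiv1\pmod q$, while reducing modulo $G_2$ gives $i\equiv0\pmod q$.

Now let $w$ be any essential valuation on $E$. Its restriction to $F$ is essential, and so induces the topology of some $v_j$. Hence $G_j$ lies in the $w$-closure of $E^{\times q}$. If $j\geq2$ then $a\in G_j$. If $j=1$ then $a=(ab)b^{-1}\in E^{\times q}G_1$. In both cases $a$ lies in the $w$-closure of $E^{\times q}$. This contradicts Lemma \ref{Lhasse} for $E$.
\end{proof}

\begin{theorem}\label{Tpowers}
Let $K$ be an infinite field with property $(P_q)$. Suppose that some finite extension $F$ of $K$ contains $\sqrt{-1}$ and has $F^{\times q}\neq F^\times$. Then $K$ has a nontrivial henselian valuation.
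\end{theorem}
\begin{proof}
By Lemma \ref{Lhasse} there is an essential valuation on $F$. Let $v$ be its restriction to $K$. We may assume that one of the following holds.
\begin{enumerate}
\item $Kv$ is finite of characteristic different from $q$.
\item No nonzero convex subgroup of $vK$ is $q$-divisible.
\end{enumerate}
Indeed, if (1) fails then $vK$ is not $q$-divisible. Coarsening $v$ by the largest $q$-divisible convex subgroup then gives a nontrivial valuation satisfying (2).

Suppose that $v$ is not henselian. Then it has distinct extensions $w_1,w_2$ to a finite extension $E$ of $K$. Enlarging $E$, we may assume that $\sqrt{-1}\in E$ and that $X^q-1$ splits in $E$. Distinct extensions of a valuation to an algebraic extension are incomparable \cite[Lemma 3.2.8]{EP}. Let $w$ be the finest common coarsening of $w_1$ and $w_2$, possibly trivial. The induced valuations $\bar w_1,\bar w_2$ on $Ew$ are nontrivial and have no common nontrivial coarsening. So they induce distinct topologies.

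Both are essential. In case (1), the residue field of $\bar w_i$ is the finite extension $Ew_i$ of $Kv$. In case (2), the value group of $\bar w_i$ is a nonzero convex subgroup $\Delta_i$ of $w_iE$. The group $\Delta_i\cap vK$ has finite index in $\Delta_i$ and is a nonzero convex subgroup of $vK$. So neither group is $q$-divisible.

By Lemma \ref{LPres}, $Ew$ has $(P_q)$. It contains $\sqrt{-1}$, and $X^q-1$ splits in it. This contradicts Lemma \ref{Lunique}.
\end{proof}

\subsection{Bounded NIP fields}

Say that $K$ has \textit{finitely many power classes} if $E^\times/E^{\times q}$ is finite for every finite extension $E/K$ and every prime $q$ different from the characteristic.

Bounded fields have this property. To see this, let $\zeta$ be a primitive $q$th root of unity. The finite extension $E(\zeta)$ is again bounded, so it has finitely many classes modulo $q$th powers by Kummer theory. Its degree over $E$ is prime to $q$, so the classes of $E$ inject into those of $E(\zeta)$.

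A finite extension of $K$ is interpretable in $K$. Hence an NIP field with finitely many power classes has $(P_q)$ for every prime $q$ different from the characteristic.

\begin{theorem}\label{Tshelah}
Let $K$ be an infinite NIP field that is bounded, or more generally has finitely many power classes. Then $K$ is separably closed, is real closed, or has a nontrivial henselian valuation.
\end{theorem}
\begin{proof}
Suppose that $K$ is neither separably closed nor real closed. By the Artin--Schreier theorem, $K(\sqrt{-1})$ has a nontrivial finite Galois extension $N$. Let $q$ be a prime dividing its degree. An infinite NIP field of characteristic $p>0$ has no finite separable extension of degree divisible by $p$ \cite{KSW}. So $q$ is not the characteristic, and $K$ has $(P_q)$.

Let $F_0$ be the fixed field of an element of order $q$ in the Galois group, and obtain $F$ from $F_0$ by adjoining a primitive $q$th root of unity. Then $NF/F$ is cyclic of degree $q$, so $F^{\times q}\neq F^\times$ by Kummer theory. Apply Theorem \ref{Tpowers}.
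\end{proof}

Koenigsmann has conjectured that infinite bounded fields are large (see \cite{PW}). Here a field is \textit{large} if every smooth curve over it with a rational point has infinitely many. Separably closed, real closed and nontrivially henselian fields are all large, so we obtain the NIP case.

\begin{corollary}
Every infinite bounded NIP field is large.
\end{corollary}

Halevi, Hasson and Jahnke showed that Shelah's conjecture implies the henselianity conjecture \cite{HHJ}. The implication can be carried out within our class of fields, using two results recorded in their paper. First, adding a coarsening of a definable valuation preserves NIP \cite[Fact 2.14]{HHJ}. Second, a t-henselian NIP field, possibly with extra structure, has at most one definable V-topology \cite[Theorem 5.3]{HHJ}. Real closed fields and fields with a nontrivial henselian valuation are t-henselian \cite{PZ}.

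\begin{theorem}\label{Thens}
Let $(K,v)$ be an NIP valued field, where $K$ is bounded or more generally has finitely many power classes. Then $v$ is henselian.
\end{theorem}
\begin{proof}
Suppose that $v$ has distinct extensions $w_1,w_2$ to a finite extension $E$. These are definable, with parameters, in the interpretation of $E$ in $(K,v)$. Indeed, the integral closure $R$ of $\OO_v$ in $E$ is definable by monic equations of degree $[E:K]$. The extensions of $\OO_v$ are the localizations of $R$ at its finitely many maximal ideals. Each maximal ideal has the form $\{x\in R:ex\in J\}$ for some $e\in R$, where $J$ is the Jacobson radical, and $J$ is definable.

Let $w$ be the finest common coarsening of $w_1$ and $w_2$, and put $k=Ew$. Then $(k,\bar w_1,\bar w_2)$ is NIP. As in the proof of Theorem \ref{Tpowers}, the two valuations are nontrivial and induce distinct topologies.

The field $k$ is infinite, and it has finitely many power classes by Lemma \ref{LPres}. So Theorem \ref{Tshelah} applies to it. If $k$ is separably closed then $\bar w_1$ is henselian, and thus $k$ is t-henselian in all three cases. But $k$ has two definable V-topologies, a contradiction.
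\end{proof}

\subsection{Connections with earlier work}

The classical way to recover a valuation from a multiplicative subgroup $H$ is the method of rigid elements \cite{AEJ}. It starts from an exact condition, such as $1+x\in H\cup xH$ for suitable $x$. Theorem \ref{Tclass} starts from a bound on VC dimension, and for that reason it has to allow several valuations.

The closest work to ours is \cite{DHK}, where multiplicative subgroups of finite index are proposed as the source of a V-topology on an NIP field. For bounded NIP fields it yields a definable valuation provided that an additional first order sentence holds. The same paper notes that bounded infinite stable fields are separably closed.

The ring $\OO$ of Section \ref{Scont} is modeled on the description of integral closure by multiplier rings. It also owes much to W.~Johnson's method of mutation \cite{WJ3}, which produces a finite intersection of valuation rings as a directed union. There the necessary finiteness comes from dp-rank. Here it comes from Lemma \ref{LBS}, and Lemmas \ref{Luniform} and \ref{Lkey} supply the link back to the character. The use of packing bounds to find almost periods, as in Lemma \ref{Lone}, is familiar from arithmetic regularity for sets of bounded VC dimension \cite{AFZ}. The extension $F(\sqrt[q]{ab})$ in Lemma \ref{Lunique} is borrowed from genus theory for number fields.

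Over $\mathbb{Q}$ there are analytic alternatives. The Liouville string has superpolynomial complexity \cite{MRTTZ}, which already implies that its VC dimension is infinite. Related classification problems for multiplicative functions are studied in \cite{KKL}. The proof of Corollary \ref{Cstring} uses no analytic number theory.

Our results say nothing about subgroups of infinite index. The powers of two show that a classification of those would need a second, sparse, kind of example.

\textbf{Question}: Which subgroups of infinite index in $\mathbb{Q}^\times$ have finite mask dimension?

\end{document}
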